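\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\V}{\widetilde{\mathcal{V}}}
\newcommand{\tP}{\widetilde{\mathsf{P}}}
\newcommand{\tE}{\widetilde{\mathsf{E}}}
\newcommand{\sP}{\mathsf{P}^{\star}}
\newcommand{\sE}{\mathsf{E}^{\star}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf A SHORT PROOF OF THE OPTIMAL TWIST}
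\centerline{\large\bf FOR THE ALIVE PARTICLE FILTER}
\vspace{.5cm}

\begin{quotation}
\small\noindent {\it Abstract:}
This work concerns particle estimates of the normalising constant of a hidden Markov model whose likelihood has been replaced by an indicator function. Persing and Jasra \cite{PJ}, building on Whiteley and Lee \cite{WL}, state that three properties of a change of measure on the alive particle filter are equivalent: the relative second moment of the estimate grows subexponentially, it is bounded, and the transitions are twisted by a certain eigenfunction. We give a short, self-contained proof. The normalised estimate is, up to a bounded factor and one final weight, the likelihood ratio of the twisted particle system with respect to the simulated one. Jensen's inequality then bounds the logarithm of its second moment from below by a sum of stationary, non-negative relative entropies, and subexponential growth forces these to vanish. The proof needs no ergodic theorem and no analysis of the second-moment kernel. It treats prescribed and randomly stopped population sizes together.
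\end{quotation}

\section{Introduction}

A hidden Markov model (HMM) describes a Markov chain that is seen only through noisy observations. When the observations can be simulated but their density cannot be evaluated, one may give each particle a simulated observation and declare the particle alive if that observation falls close to the recorded one. A standard particle filter can then lose all of its particles. The alive particle filter \cite{JLYZ} avoids this by sampling at each time until a fixed number of particles are alive, and it still estimates the normalising constant without bias.

The relative variance of such estimates typically grows exponentially in time. One remedy is to simulate the whole particle system from a different Markov kernel and to correct by importance weights. For a single uniformly recurrent chain, the efficiency of kernels twisted by an eigenfunction goes back to \cite{BNS}. Whiteley and Lee \cite[Theorem 1]{WL} proved that, for a particle filter with a fixed number of particles and weights bounded away from zero, the twisted kernel is essentially the only one that removes the exponential growth. The main theorem of Persing and Jasra \cite[Section 6]{PJ} is the corresponding statement for the alive filter. Later developments of the method include \cite{AWHP} and \cite{Ning}.

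The only proof of either equivalence that we know is that of \cite{WL}; the appendix of \cite{PJ} prepares its ingredients and refers to \cite{WL} for the conclusion. That proof regards the second moment of the estimate as the normalising constant of a second Feynman--Kac model. It shows that the kernel of this model inherits two-sided bounds, and it compares the two models using Kingman's subadditive ergodic theorem and a Perron--Frobenius theory in a random environment modelled on \cite{Kifer}.

Our aim is to prove the theorem without the second model. We use instead the fact that the second moment of a likelihood ratio is at least the exponential of the relative entropy. This inequality is well known in importance sampling \cite{APSS}. It has been applied to twisted models over a finite horizon in \cite{LW} and in \cite[Section 3.5]{Fan}, and the latter also notes that the entropy accumulates over the time steps by the chain rule. Our contribution is to show that, applied to the chain of populations, it yields the uniqueness of the optimal kernel in a few lines. The key fact that averaging the eigenfunction over the particles gives an eigenfunction of the particle system is due to \cite[Lemma 2]{WL}.

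Section 2 sets out the notation, and Section 3 describes the particle systems. Section 4 states the assumptions and the theorem. Section 5 compares the two proofs and records some by-products. The proof, including the construction of the eigenfunction, is in Section A of the appendix.

\section{Notation and definitions}

We keep close to the notation of \cite{PJ}, but omit the static parameter $\theta$. Let $(\Omega,\mathscr{F},\mathbb{P})$ be the space of doubly infinite observation sequences, with shift $z$ and expectation $\mathbb{E}$. Particles take values in a space $(E,\mathcal{E})$ whose $\sigma$-field is countably generated, as it is for the Euclidean state spaces of \cite{PJ}. Dependence on $\omega\in\Omega$ is shown by a superscript, and all functions and kernels are jointly measurable. We write $\sigma(f)=\int f\,d\sigma$ and use the convention $0\cdot\infty=0$.

The model consists of an initial law $\mu$ (which may depend on $\omega$), Markov kernels $M^\omega$ on $E$, and weights $W^\omega:E\to\{0,1\}$. A particle of weight one is \emph{alive}. We also fix a reference probability measure $\nu$ on $E$. Set
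\[
Q^\omega(f)=W^\omega M^\omega(f),\qquad
Q_n^\omega=Q^\omega Q^{z\omega}\cdots Q^{z^{n-1}\omega},\qquad
\Phi_n^\omega(\sigma)=\frac{\sigma Q_n^\omega}{\sigma Q_n^\omega(1)},
\]
with $Q_0^\omega$ the identity. The normalising constant is $Z_n^\omega=\mu Q_n^\omega(1)$.

A \emph{population} is an element $x=(x^1,\dots,x^m)$ of the disjoint union $\bE=\bigcup_{m\geq1}E^m$, and $|x|=m$ is its size. For a function $f$ on $E$, the bold letter denotes its population average,
\[
\mathbf{f}(x)=\frac{1}{|x|}\sum_{j=1}^{|x|}f(x^j).
\]
The offspring of a population $x$ are drawn from
\[
\pi_x^\omega=\frac{\sum_j W^\omega(x^j)M^\omega(x^j,\cdot)}{\sum_j W^\omega(x^j)}.
\]
If no particle of $x$ is alive we put $\pi_x^\omega=\nu$. This choice does not affect the estimate, which is zero from then on.

\section{Brief review of the particle systems}

\subsection{Alive particle filters}

Fix an integer $N\geq2$. In \cite{PJ} a generation has $T_\omega-1$ particles, and $T_\omega$ is used in two ways. In the kernels of the theorem it is a given number attached to $\omega$, whereas in the algorithm it is a stopping time. We prove the theorem for both. For a probability measure $\pi$ on $E$ with $\pi(W^\omega)>0$, let $\xi^1,\xi^2,\dots$ be independent with law $\pi$. Let $\bS^\omega(\pi)$ be the law of $(\xi^1,\dots,\xi^{T_\omega-1})$ under one of the following rules.
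\begin{itemize}
\item[(P)] \emph{Prescribed sizes.} Here $\omega\mapsto T_\omega\in\{N,N+1,\dots\}$ is a given measurable function, so that $\bS^\omega(\pi)=\pi^{\otimes(T_\omega-1)}$.
\item[(S)] \emph{Stopped sizes.} Here $T_\omega$ is the index of the $N$th alive particle, so that on each $E^m$
\begin{equation}\label{eq:stopped}
\bS^\omega(\pi)(dy)=\pi(W^\omega)\;\mathbb{I}\Big\{\sum_{j=1}^m W^\omega(y^j)=N-1\Big\}\;\pi^{\otimes m}(dy).
\end{equation}
\end{itemize}
Under either rule, the transition kernel of the filter and the reference measure on populations are
\[
\bM^\omega(x,\cdot)=\bS^{z\omega}(\pi_x^\omega),\qquad \bnu^\omega=\bS^\omega(\nu).
\]
Under (P) these are the objects $\bM^{T_\omega-1,T_{z\omega}-1}$ and $\nu^{\otimes(T_\omega-1)}$ of \cite{PJ}. Under (S), a set of populations with $N-1$ alive particles is $\bnu^\omega$-null exactly when its part in each $E^m$ is $\nu^{\otimes m}$-null.

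\subsection{Twisted particle filters}

Let $\tM^\omega$ be another family of Markov kernels on $\bE$. (A kernel specified only on $E^{T_\omega-1}$ is extended by $\bM^\omega$.) When $\bM^\omega(x,\cdot)\ll\tM^\omega(x,\cdot)$, write
\[
\phi^\omega(x,y)=\frac{d\bM^\omega(x,\cdot)}{d\tM^\omega(x,\cdot)}(y),\qquad
\chi^\omega(x)=\int\phi^\omega(x,y)^2\,\tM^\omega(x,dy)\in[1,\infty].
\]
Since $\mathcal{E}$ is countably generated, $\phi$ has a finite, jointly measurable version.

\begin{definition}\label{def:adm}
The family $\tM$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] $\bM^\omega(x,\cdot)\ll\tM^\omega(x,\cdot)$ for all $(\omega,x)$, and
\item[(ii)] for each $\omega$, either $\mu\ll\nu$ or $\sup_x\chi^\omega(x)<\infty$.
\end{enumerate}
\end{definition}

For fixed $\omega$, let $\tP$ and $\tE$ refer to the chain of populations with $X_0\sim\bS^\omega(\mu)$ and $X_{k+1}\sim\tM^{z^k\omega}(X_k,\cdot)$. The estimate of $Z_n^\omega$ and its relative second moment are
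\begin{equation}\label{eq:estimate}
\widehat{Z}_n=\prod_{k=0}^{n-1}\bW^{z^k\omega}(X_k)\,\phi^{z^k\omega}(X_k,X_{k+1}),\qquad
\V_n^\omega=\frac{\tE[\widehat{Z}_n^2]}{(Z_n^\omega)^2}.
\end{equation}
This is the ratio studied in \cite{WL} and in the appendix of \cite{PJ}. The twisting function of those papers is
\begin{equation}\label{eq:h}
h^\omega=\lim_{n\to\infty}\frac{Q_n^\omega(1)}{\Phi_n^{z^{-n}\omega}(\sigma)Q_n^\omega(1)},
\end{equation}
where $\sigma$ is any probability measure for which the ratios are defined, such as $\nu$. We show in the appendix that the limit exists. The \emph{twisted kernel} is
\begin{equation}\label{eq:K}
\bK^\omega(x,D)=\frac{\int_D\bM^\omega(x,dy)\,\bh^{z\omega}(y)}{\int_{\bE}\bM^\omega(x,dy)\,\bh^{z\omega}(y)}.
\end{equation}

\section{Optimal change in measure}

We use the following parts of the assumptions of \cite{PJ}.
\begin{itemize}
\item[({\bf B1})] The measure $\mathbb{P}$ is invariant under $z$.
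\item[({\bf B2})] There are constants $0<\epsilon_-\leq\epsilon_+<\infty$ with $\epsilon_-\nu\leq M^\omega(x,\cdot)\leq\epsilon_+\nu$ for all $(\omega,x)\in\Omega\times E$.
\item[({\bf B3})] For all $\omega$, $\nu(W^\omega)>0$ and $\mu(W^\omega)>0$.
\end{itemize}
Given (B2), assumption (B3) says exactly that the stopping times of the alive filter are almost surely finite, which is how \cite{PJ} phrases it. No lower bound on $\nu(W^\omega)$ that is uniform in $\omega$ is imposed. We write $\delta=\epsilon_-/\epsilon_+$, and note that $\epsilon_-\leq1\leq\epsilon_+$.

The theorem of \cite{PJ} concerns a class $\mathbb{M}$ of kernels into $E^m$, where $m=T_{z\omega}-1$. Its members satisfy $\widetilde\epsilon_-\widetilde\nu\leq\tM^\omega(x,\cdot)\leq\widetilde\epsilon_+\widetilde\nu$ for positive constants $\widetilde\epsilon_\pm$ and a probability measure $\widetilde\nu$ with respect to which $\nu^{\otimes m}$ has a square-integrable density. Such kernels are admissible. Indeed, under (P) we have $\bM^\omega(x,\cdot)\leq\epsilon_+^m\nu^{\otimes m}$, which gives (i) and
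\[
\sup_{x\in E^{T_\omega-1}}\chi^\omega(x)\leq\frac{\epsilon_+^{2m}}{\widetilde\epsilon_-}\int\Big(\frac{d\nu^{\otimes m}}{d\widetilde\nu}\Big)^2d\widetilde\nu<\infty .
\]
Under (S), the same domination for each size $m$ gives (i), and the initial law $\mu=M^{z^{-1}\omega}(x_0,\cdot)$ of the alive filter in \cite{PJ} satisfies $\mu\ll\nu$.

\begin{theorem}\label{thm:main}
Assume (B1), (B2) and (B3), and adopt either rule (P) or rule (S). For any admissible $\tM$, and in particular for any member of $\mathbb{M}$, these three statements are equivalent.
\begin{enumerate}
\item $\Upsilon(\tM)=0$; that is, $n^{-1}\log\V_n^\omega\to0$ for $\mathbb{P}$-almost all $\omega$.
\item For $\mathbb{P}$-almost all $\omega$ there is a measurable set $A_\omega$ with $\bnu^\omega(A_\omega^c)=0$ such that $\tM^\omega(x,\cdot)=\bK^\omega(x,\cdot)$ for all $x\in A_\omega$.
\item $\sup_n\V_n^\omega<\infty$ for $\mathbb{P}$-almost all $\omega$.
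\end{enumerate}
\end{theorem}

\section{Discussion}

The proof in the appendix shares with \cite{PJ} and \cite{WL} the eigenfunction of $Q$ and its population average. It dispenses with both applications of Kingman's theorem, with the bounds and the eigenvalue theory for the second-moment kernel, and with the uniqueness of the eigenfunction. In their place are one pathwise identity, \eqref{eq:L}, and one application of Jensen's inequality, \eqref{eq:entropy}. This is also why rule (S) costs so little. Under that rule $\bW^\omega=(N-1)/(T_\omega-1)$ has in general no positive lower bound, so the uniform estimates of \cite{WL} are unavailable, but we only need the mean of $T_\omega$.

It is worth covering (S), because with indicator weights rule (P) is degenerate. If $\nu(W^{z\omega})<1$, then $\bM^\omega$ charges populations with no alive particle and $\bK^\omega$ does not. Hence under (P) the three statements all fail unless $\nu(W^\omega)=1$ almost surely. Under (S), the kernels $\bK$ and $\bM$ are equivalent, and $\bK$ is admissible by \eqref{eq:chi}, so the optimum is attained.

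We neither need nor prove that $n^{-1}\log\V_n^\omega$ converges for suboptimal kernels, which is a separate proposition in \cite{PJ}. If $z$ is ergodic, however, then \eqref{eq:entropy} and Birkhoff's ergodic theorem give the explicit bound $\liminf_n n^{-1}\log\V_n^\omega\geq\mathbb{E}[F]$ almost surely. Here $F$ is defined in \eqref{eq:F}, and $\mathbb{E}[F]>0$ whenever statement 2 fails.

Finally, the same argument proves \cite[Theorem 1]{WL}. That theorem concerns rule (P) with constant size and weights which, after scaling, lie in $[1/\beta,1]$. Under (P) we use that $W$ is an indicator only in Lemma \ref{lem:rule}(b), and for such weights that statement holds with $\beta$ in place of $2$.

\appendix
\section*{Appendix}
\section{Proof of the main result from Section 4}

Assumptions (B2) and (B3) are in force throughout. We begin by constructing the eigenfunction, using an elementary form of the classical contraction argument of Birkhoff \cite{Birkhoff} and Hopf \cite{Hopf}.

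\begin{lemma}\label{lem:contract}
Let $f,g\geq0$ be bounded functions on $E$ with $\nu(g)>0$ and $ag\leq f\leq bg$. Then $\nu Q^\omega(g)>0$, and $a'Q^\omega(g)\leq Q^\omega(f)\leq b'Q^\omega(g)$ for an interval $[a',b']\subseteq[a,b]$ of length $(1-\delta)(b-a)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:contract}]
The first claim follows from $Q^\omega(g)\geq\epsilon_-\nu(g)W^\omega$. With $c=\nu(f)/\nu(g)\in[a,b]$, (B2) gives
\[
M^\omega(f-ag)\geq\epsilon_-(c-a)\nu(g)\geq\delta(c-a)M^\omega(g),
\]
and likewise $M^\omega(bg-f)\geq\delta(b-c)M^\omega(g)$. Multiply by $W^\omega$, and take $a'=a+\delta(c-a)$ and $b'=b-\delta(b-c)$.
\end{proof}

\begin{prop}\label{prop:eigen}
There are bounded functions $u^\omega\geq0$ and numbers $\lambda_\omega>0$, measurable in all arguments, such that
\begin{equation}\label{eq:eigen}
\nu(u^\omega)=1,\qquad Q^\omega(u^{z\omega})=\lambda_\omega u^\omega,\qquad
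\epsilon_-W^\omega\leq\lambda_\omega u^\omega\leq\epsilon_+W^\omega .
\end{equation}
The limit \eqref{eq:h} exists and is a positive multiple of $u^\omega$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:eigen}]
Put $v_n^\omega=Q_n^\omega(1)/\nu Q_n^\omega(1)$. Let $m>n\geq1$ and $c=\nu Q_{m-n}^{z^n\omega}(1)>0$. By (B2),
\[
c\,\epsilon_-\,Q^{z^{n-1}\omega}(1)\leq Q_{m-n+1}^{z^{n-1}\omega}(1)\leq c\,\epsilon_+\,Q^{z^{n-1}\omega}(1).
\]
Applying Lemma \ref{lem:contract} $n-1$ times gives $aQ_n^\omega(1)\leq Q_m^\omega(1)\leq bQ_n^\omega(1)$ with $a\geq c\epsilon_-$ and $b-a=c\epsilon_+(1-\delta)^n$. Hence
\[
r_n^{-1}v_n^\omega\leq v_m^\omega\leq r_nv_n^\omega,\qquad r_n=1+(1-\delta)^n/\delta .
\]
The case $n=1$ bounds the sequence $(v_m^\omega)$ uniformly on $E$. As $r_n\to1$, it converges uniformly on $E$ to some $u^\omega$ with $\nu(u^\omega)=1$. Letting $n\to\infty$ in $Q^\omega(v_n^{z\omega})=\nu Q^\omega(v_n^{z\omega})\,v_{n+1}^\omega$ gives the eigenvalue equation with $\lambda_\omega=\nu Q^\omega(u^{z\omega})$. The inequalities in \eqref{eq:eigen} follow from $\epsilon_-\leq M^\omega(u^{z\omega})\leq\epsilon_+$, and they show that $\lambda_\omega>0$.

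The $n$th ratio in \eqref{eq:h} is $v_n^\omega/\sigma_n(v_n^\omega)$, where $\sigma_n=\Phi_n^{z^{-n}\omega}(\sigma)$. By the uniform convergence, it suffices to show that $\sigma_n(u^\omega)$ has a positive limit. Start from $f=u^\omega$, $g=1$ and $[a,b]=[0,\sup u^\omega]$, and apply Lemma \ref{lem:contract} at $z^{-1}\omega,z^{-2}\omega,\dots$ in turn. This produces nested intervals that shrink to a point, the $n$th of which contains $\sigma_n(u^\omega)$. The point is at least $\epsilon_-$, because $\sigma_n\geq\epsilon_-\nu$.
\end{proof}

We may therefore replace $h$ by $u$ in \eqref{eq:K}. The next lemma contains all that we need to know about the two sampling rules. For rule (S), part (a) is the identity behind the unbiasedness result of \cite{JLYZ}; we prove it by exchangeability, as in \cite[Proposition 1]{SGL}.

\begin{lemma}\label{lem:rule}
Let $\pi$ be a probability measure with $q=\pi(W^\omega)>0$, and let $\bS=\bS^\omega(\pi)$.
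\begin{enumerate}
\item[(a)] $\bS(\mathbf{f})=\pi(f)$ for every bounded $f$.
\item[(b)] If $\bW^\omega>0$ $\bS$-almost surely, then $\bS(\bW^\omega)\,\bS(1/\bW^\omega)\leq2$.
\item[(c)] If $\pi\ll\nu$, then $\bS\ll\bnu^\omega$. If $\pi\geq\epsilon_-\nu$, then $\bS(dy)\geq\epsilon_-^{|y|+1}\bnu^\omega(dy)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rule}]
(a) On each $E^m$ the measure $\bS$ is invariant under permutations of the coordinates. Thus $\bS(\mathbf{f})=\int f(y^1)\,\bS(dy)$, and this equals $\pi(f)$ because $\xi^1$ is always retained.

(b) Under (P) the hypothesis forces $q=1$, so $\bW^\omega=1$ almost surely. Under (S), $1/\bW^\omega=(T_\omega-1)/(N-1)$ and $T_\omega$ has mean $N/q$. By (a), the product is $(N-q)/(N-1)\leq2$.

(c) This is read off from the product form under (P) and from \eqref{eq:stopped} under (S).
\end{proof}

We now compare the estimate with a likelihood ratio. Fix $\omega$, and let a subscript $k$ on $W$, $u$, $\lambda$, $\phi$, $\chi$ or a bold symbol stand for evaluation at $z^k\omega$. Since $\epsilon_-\nu\leq\pi_x^\omega\leq\epsilon_+\nu$, Lemma \ref{lem:rule}(a) and \eqref{eq:eigen} give, for every population $x$,
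\begin{equation}\label{eq:lift}
\epsilon_-\leq\bM_k(\bu_{k+1})(x)\leq\epsilon_+,\qquad
\bW_k(x)\,\bM_k(\bu_{k+1})(x)=\lambda_k\bu_k(x).
\end{equation}
Let $\sP$ and $\sE$ refer to the chain with initial law $\bu_0(x)\,\bS^\omega(\mu)(dx)/\mu(u_0)$ and transitions $\bK_k$. The density of $\sP$ with respect to $\tP$ on $(X_0,\dots,X_n)$ is
\[
L_n=\frac{\bu_0(X_0)}{\mu(u_0)}\prod_{k=0}^{n-1}\psi_k(X_k,X_{k+1}),\qquad
\psi_k(x,y)=\frac{\phi_k(x,y)\,\bu_{k+1}(y)}{\bM_k(\bu_{k+1})(x)}=\frac{d\bK_k(x,\cdot)}{d\tM_k(x,\cdot)}(y).
\]

\begin{lemma}\label{lem:compare}
For admissible $\tM$, all $\omega$ and all $n\geq0$,
\[
\delta^2\,\sE[L_n\,\chi_n(X_n)]\leq\V_{n+1}^\omega\leq\delta^{-2}\,\sE[L_n\,\chi_n(X_n)].
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
By \eqref{eq:lift}, $\bW_k(x)\phi_k(x,y)\bu_{k+1}(y)=\lambda_k\bu_k(x)\psi_k(x,y)$. By \eqref{eq:eigen}, $\mu Q_n^\omega(u_n)=\lambda_0\cdots\lambda_{n-1}\mu(u_0)>0$. Induction on $n$ now gives the first of the identities
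\begin{equation}\label{eq:L}
L_n=\frac{\widehat{Z}_n\,\bu_n(X_n)}{\mu Q_n^\omega(u_n)},\qquad
\frac{\widehat{Z}_{n+1}}{Z_{n+1}^\omega}=\frac{\widehat{Z}_n\,\bW_n(X_n)}{\mu Q_n^\omega(W_n)}\;\phi_n(X_n,X_{n+1}),
\end{equation}
and the second holds by definition. Since $\epsilon_-W_n\leq\lambda_nu_n\leq\epsilon_+W_n$, the ratio $\widehat{Z}_{n+1}/Z_{n+1}^\omega$ lies between $\delta$ and $\delta^{-1}$ times $L_n\phi_n(X_n,X_{n+1})$. The second moment of the latter under $\tP$ is $\tE[L_n^2\chi_n(X_n)]=\sE[L_n\chi_n(X_n)]$.
\end{proof}

The three implications all follow from this comparison.

\begin{proof}[Proof of Theorem \ref{thm:main}]
$1\Rightarrow2$. Let $\kappa^\omega(x)\in[0,\infty]$ be the relative entropy of $\bK^\omega(x,\cdot)$ with respect to $\tM^\omega(x,\cdot)$, so that $\kappa^{z^k\omega}(x)=\int\log\psi_k(x,y)\,\bK_k(x,dy)$. It vanishes only when the two measures are equal. Define
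\begin{equation}\label{eq:F}
F(\omega)=\epsilon_+^{-1}\int\kappa^\omega(y)\,\epsilon_-^{|y|+1}\,\bu^\omega(y)\,\bnu^\omega(dy)\in[0,\infty].
\end{equation}
By Lemma \ref{lem:rule}(c) and \eqref{eq:lift}, $\bK_{k-1}(x,dy)\geq\epsilon_+^{-1}\epsilon_-^{|y|+1}\bu_k(y)\,\bnu_k(dy)$ for every $x$. Hence $\sE[\kappa^{z^k\omega}(X_k)]\geq F(z^k\omega)$ for $k\geq1$. Lemma \ref{lem:compare}, the bound $\chi\geq1$ and Jensen's inequality give
\begin{equation}\label{eq:entropy}
\log\frac{\V_{n+1}^\omega}{\delta^2}\geq\sE[\log L_n]
=\sE[\log L_0]+\sum_{k=0}^{n-1}\sE\big[\kappa^{z^k\omega}(X_k)\big]
\geq\sum_{k=1}^{n-1}F(z^k\omega).
\end{equation}
Here $\sE[\log L_0]\geq0$ is again a relative entropy. The expectation may be split because $t\log t\geq-1/e$ makes the negative part of each logarithm $\sP$-integrable. By (B1), statement 1 and bounded convergence,
\[
\mathbb{E}[1\wedge F]=\mathbb{E}\Big[\frac1n\sum_{k=1}^n1\wedge F(z^k\omega)\Big]
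\leq\mathbb{E}\Big[1\wedge\frac1n\log\frac{\V_{n+2}^\omega}{\delta^2}\Big]\longrightarrow0 .
\]
Thus, for almost all $\omega$, $F(\omega)=0$, and so $\tM^\omega(x,\cdot)=\bK^\omega(x,\cdot)$ for $\bnu^\omega$-almost all $x$ with $\bu^\omega(x)>0$.

It remains to remove the restriction $\bu^\omega(x)>0$. As $\bnu^\omega(\bu^\omega)=1$, the two kernels agree at some $x$, and for this $x$
\[
\bnu^{z\omega}\ll\bM^\omega(x,\cdot)\ll\tM^\omega(x,\cdot)=\bK^\omega(x,\cdot).
\]
The last measure does not charge $\{\bu^{z\omega}=0\}$, so neither does the first. By (B1), $\bnu^\omega(\bu^\omega=0)=0$ for almost all $\omega$, and statement 2 follows.

\medskip
$2\Rightarrow3$. By (B1), for almost every $\omega$ the sets $A_{z^k\omega}$ exist for all $k\geq0$. Fix such an $\omega$, and let $x\in A_{z^k\omega}$. Then $\psi_k(x,\cdot)=1$ almost surely under $\bK_k(x,\cdot)$. Also $\bM_k(x,\cdot)\ll\bK_k(x,\cdot)$, so $\bu_{k+1}$ and $\bW_{k+1}$ are positive almost surely under $\bM_k(x,\cdot)$. By \eqref{eq:eigen} and Lemma \ref{lem:rule}(b),
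\begin{equation}\label{eq:chi}
\chi_k(x)=\bM_k(\bu_{k+1})(x)\,\bM_k\Big(\frac1{\bu_{k+1}}\Big)(x)
\leq\frac1\delta\,\bM_k(\bW_{k+1})(x)\,\bM_k\Big(\frac1{\bW_{k+1}}\Big)(x)\leq\frac2\delta .
\end{equation}
By Lemma \ref{lem:rule}(c), $\sP$-almost surely $X_k\in A_{z^k\omega}$ for all $k\geq1$, and therefore $L_n=L_1$ for all $n\geq1$. Lemma \ref{lem:compare} gives
\[
\V_{n+1}^\omega\leq2\delta^{-3}\,\sE[L_1]=2\delta^{-3}\,\tE[L_1^2],\qquad n\geq1 .
\]
Since $W_0$ and $u_1$ are bounded, \eqref{eq:L} shows that $\tE[L_1^2]$ and $\V_1^\omega$ are at most finite multiples of $\tE[\chi_0(X_0)]$. This is finite by Definition \ref{def:adm}(ii): either $\chi_0$ is bounded, or $\mu\ll\nu$, in which case $X_0\in A_\omega$ almost surely and \eqref{eq:chi} applies.

\medskip
$3\Rightarrow1$. By Lemma \ref{lem:compare}, $\V_{n+1}^\omega\geq\delta^2\,\tE[L_n^2]\geq\delta^2$. So $\log\V_n^\omega$ is bounded in $n$ whenever $\sup_n\V_n^\omega<\infty$.
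\end{proof}

\end{document}
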